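\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}\newcommand\E{\mathbf{E}}
\newcommand\M{\mathbf{M}}\newcommand\KM{\mathbf{KM}}
\newcommand\N{\mathbb{N}}\newcommand\BT{\Sigma}
\newcommand\X{\mathcal{X}}\newcommand\Y{\mathcal{Y}}\newcommand\F{\mathcal{F}}
\newcommand\Ent{\mathcal{H}}
\newcommand{\lea}{<^{+}}\newcommand{\gea}{>^{+}}\newcommand{\eqa}{=^{+}}
\newcommand{\lel}{<^{\log}}
\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\begin{document}
\title{A Coding Theorem for Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein showed that the expected Kolmogorov complexity of the simplest classifier consistent with a sample from a computable distribution $p$ lies between the conditional entropy $H$ of the labels and $H+\K(p)+O(\log H)$. We determine this expectation to logarithmic precision for every distribution, computable or not, whose samples are at most exponentially longer than the information in their labels. In that range the distribution of the points drops out of the upper bound. Outside it we give the correction term and show that it is needed. We also prove, with no length condition, that Epstein's error term can be reduced to $\log(H+1)+O(1)$, and that this is optimal.
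\end{abstract}

\section{Introduction}
A binary classifier is a total function $f$ from $\N$ to the bits $\BT$. It is consistent with a list of points $x$ and a list of labels $y$ if $f(x_i)=y_i$ for all $i$, which we write as $f(x)=y$. Let $\Gamma(x,y)$ be the least Kolmogorov complexity of a consistent classifier. This is the size of the hypothesis that Occam's razor selects. For a random sample $(\X,\Y)$ with computable distribution $p$ and independent labels, Epstein \cite{Eps22a} proved that $\Gamma=\Gamma(\X,\Y)$ satisfies
\begin{equation}\label{eq:old}
H\le \E[\Gamma]\le H+\K(p)+O(\log (H+2)),\qquad H=\Ent(\Y|\X).
\end{equation}
The gap $\K(p)$ pays both for the way points are drawn and for the way they are labeled. It is needed for some $p$, but it can be arbitrarily larger than $\E[\Gamma]$ itself. We ask what $\E[\Gamma]$ is for a given $p$, and which part of $\K(p)$ has to be paid.

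In our model the list $\X$ has distribution $\mu$, the target $\F:\N\to\BT$ is an independent random function with distribution $\pi$, and $\Y=\F(\X)$. The model of \cite{Eps22a} is the case where $\pi$ is a product measure.\footnote{In that model a point with a noisy label must not repeat, since otherwise, with positive probability, no consistent classifier exists. A description of $p$ is taken there to include the label probabilities, so that $\K(\pi)\lea\K(p)$.} Let $\|x\|$ be the length of $x$ in bits. Let $\KM(x,y)$ be minus the logarithm of the a priori probability of the functions consistent with $(x,y)$. Put
\[
L=-\log p(\Y|\X),\quad \delta=\E\big[(\log\|\X\|-L)_+\big],\quad
\sigma=\E[\KM(\X,\Y)],\quad \kappa=\E[\K(\Y|\X)].
\]
The correction $\delta$ vanishes unless the sample can be longer than $2^L$ bits. For example, take $n$ distinct points whose labels are independent, with probabilities in $[\epsilon,1-\epsilon]$. Then $\delta=0$ as long as the points can be written in $2^{\epsilon n}$ bits.

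Below, $\varphi(t)=t+\log(t+1)+O(\log\log(t+4))$. The term $\I(\pi;\mu)$ is algorithmic mutual information, and is at most $\min\{\K(\pi),\K(\mu)\}+O(1)$.

\medskip\noindent\textbf{Theorem.}
{\itshape
\begin{enumerate}
\item For all $\mu$ and $\pi$, $\ \sigma\lea\E[\Gamma]\lel\sigma+\delta$.
\item For computable $\pi$ and arbitrary $\mu$, $\ \E[\Gamma]\lea\varphi(H+\delta)+\K(\pi)$.
\item For computable $\mu$ and $\pi$, $\ \kappa\lea\E[\Gamma]\lel\kappa+\delta+\I(\pi;\mu)$.
\item For computable $\mu$ and arbitrary $\pi$, $\ \kappa\lea\E[\Gamma]\lea\varphi(\kappa)+\K(\mu)$.
\item For computable $p$, $\ \E[\Gamma]\lea H+\log(H+1)+\K(p)$. For all integers $h\ge1$ and $c\ge\K(h)$, this is an equality up to $O(1)$ for some model with independent labels, $H=h$ and $\K(p)\eqa c$.
\end{enumerate}}

When $\delta=0$, item 1 closes the gap in \eqref{eq:old} for each individual model, and item 2 removes the distribution of the points from the upper bound. Items 3 and 4 compare a classifier, which is total and sees one point at a time, with a program that sees all the points before it labels any. Item 5 improves \eqref{eq:old} in all cases. The coefficient of the logarithm in items 2 and 4 is optimal, and so is the coefficient of $\delta$ in items 1--3.

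Items 1--3 come from a coding theorem for individual samples, which implies
\begin{equation}\label{eq:point}
\KM(x,y)\ \lea\ \Gamma(x,y)\ \lel\ \KM(x,y)+\big(\log\|x\|-\K(y|x)\big)_+ .
\end{equation}
Turning probability into a deterministic classifier normally costs $\log\|x\|$ extra bits. By \eqref{eq:point}, the bits already spent on the labels count towards this cost.

\section{Related Work}
An additive cost of $\log\|x\|$ is familiar from Newman's removal of shared randomness \cite{New91}. For worst-case labels it is unavoidable, since realizing every labeling of every $n$ points out of a large universe of size $u$ takes $\Omega(2^n\log u)$ functions \cite{KS73}. Realizing most labelings is cheaper, for the counting reason that also underlies the existence of dispersers \cite{RT00}. Theorem~\ref{thr:coding} obtains such a saving for a semimeasure that can only be approximated from below. Data structures that store labels with the help of a probabilistic model are studied in \cite{HLVW25}.

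Bounds of the form $R+\log(R+1)+O(1)$ are standard in one-shot source coding and channel simulation; see \cite{PR71,LE18}, and \cite{Li26} for the optimal constant in channel simulation. The upper bound in item 5 is an effective counterpart of these, and its form should be credited to that literature. Those codes are built for a known distribution, while the classifiers in items 1--4 are built without knowing $\mu$, or $\pi$, or both.

Learning with a known distribution of points goes back to the covers of Benedek and Itai \cite{BI91}. In that setting, Bassily et al.\ \cite[Theorem 25]{BMNSY18} give a consistent learner that reveals $O(v\log (n+1))$ bits about $n$ examples, for any class of VC dimension $v$. Item 4 is a statement of this kind with no concept class, and it has a matching lower bound for each target. The assumption that $\I(\pi;\mu)$ is small is the independence postulate of Janzing and Sch\"olkopf \cite{JS10}.

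\subsection*{Algorithmic Information Theory}
Two earlier methods find a simple element in a set of large probability. The first is due to Epstein and Levin \cite{EL11,Lev16} and is applied to predicates in \cite{Eps19,Eps21,Eps22a}. It pays the information that the set has about the halting sequence. Averaging that term away in \cite{Eps22a} uses a description of all of $p$. Classification is revisited in \cite{Eps22b}, and regression is treated in \cite{Eps23}.

The second is the online covering argument of Vereshchagin and Vit\'anyi \cite[Theorem 2]{VV10}. Applied to samples, it pays $O(\log\|x\|)$. Weaker forms of items 1--4, with an added halting term or an added $O(\E[\log\|\X\|])$, can be assembled from these two methods. Neither term is bounded by a function of $\E[\Gamma]$, and they do not disappear when $\delta=0$. The subtraction of $\K(y|x)$ in \eqref{eq:point} is, to our knowledge, new.

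We use two devices from Levin's proof \cite{Lev16}. One is to make each choice so that the mean of a test does not grow. The other is to rescale the a priori probability on a set where it is small. Theorem~\ref{thr:delta} combines the two-point example of \cite{Eps21} with the standard cutting of an enumeration into blocks \cite{VS17}.

\section{Conventions}
Logarithms are binary, $0\in\N$, $t_+=\max\{t,0\}$, and $[A]$ is the indicator of $A$. We write $f\lea g$ for $f\le g+O(1)$, and similarly $\gea$ and $\eqa$. We write $f\lel g$ for $f\le g+O(\log(g+2))$. Constants depend only on the universal machine and the enumerations fixed below. We set
\[\varphi(t)=t+\log(t+1)+c_0\log\log(t+4)\]
for a sufficiently large constant $c_0$. This function is increasing, concave and Lipschitz on $t\ge0$.

The length of a string $w$ is $\|w\|$, and $\langle w\rangle=1^{\|w\|}0w$. A list $x$ is encoded by writing each point in binary with its bits doubled, following each point by $01$, and ending with $10$. The length of this code is $\|x\|$. Thus $\sum_x2^{-\|x\|}\le1$, and all points of $x$ are below $2^{\|x\|}$. Let $\lambda(x)=\lceil\log\|x\|\rceil$.

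Prefix complexity is denoted by $\K$. For a classifier $f$, $\K(f)$ is the least complexity of a G\"odel number of $f$. The results also hold if $f$ is measured by a self-delimiting program that prints it forever, as in \cite{Eps22a}. We use the coding theorem \cite{LV08} in the following form: if $Q(w|z)\ge0$ is lower semicomputable and $\sum_wQ(w|z)=O(1)$, then $\K(w|z)\lea-\log Q(w|z)$.

A tree semimeasure is a function $S:\BT^*\to[0,1]$ with $S(g)\ge S(g0)+S(g1)$. Fix standard enumerations $(\pi_b)$ of the lower semicomputable tree semimeasures and $(\mu_a)$ of the lower semicomputable semimeasures on lists, and a similar one for labeled samples. An index of a probability measure allows it to be computed to any precision. The complexity of a measure is the least complexity of an index for it. Define
\[
\M=\sum_b2^{-\K(b)}\pi_b,\qquad
\I(\pi;\mu)=\min\big\{(\K(b)-\K(b|a))_+:\ \mu_a=\mu,\ \pi_b=\pi\big\}.
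\]

\begin{dff}[A priori complexity of a sample]
Let $u(r)=2^{2^r}$, and view $g\in\BT^{u(r)}$ as a function on $\{0,\dots,u(r)-1\}$. For a tree semimeasure $S$ and $r\ge\lambda(x)$, let
\[S^r(x,y)=\sum\big\{S(g):g\in\BT^{u(r)},\ g(x)=y\big\}.\]
This is nonincreasing in $r$, and $\sum_yS^r(x,y)\le1$. Set $\KM(x,y)=-\log\lim_r\M^r(x,y)$.
\end{dff}

Note that $\pi^r(x,y)=p(y|x)$. We will use two elementary facts. The first is
\begin{equation}\label{eq:lower}
\K(y|x)\lea\KM(x,y)\lea\Gamma(x,y).
\end{equation}
The left inequality is the coding theorem for $\M^{\lambda(x)}(x,\cdot)$. The right one holds because the point mass at $f$ has an index of complexity $\lea\K(f)$. The second fact is that for every string $z$,
\begin{equation}\label{eq:kraft}
\E\big[(L-\K(\Y|\X,z))_+\big]\le\E\big[2^{L-\K(\Y|\X,z)}\big]\le1,
\end{equation}
by Kraft's inequality. The same holds with $z$ omitted.

\section{Results}
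We begin with individual samples. For a sample $(x,y)$ that has a consistent classifier, put
\[
R(x,y)=\max\{\K(y|x),\lambda(x)\},\qquad
D(x,y)=\min\big\{d\in\N:\ \M^{R(x,y)}(x,y)>2^{-\K(y|x)-d}\big\}.
\]

\begin{thr}\label{thr:coding}
With $R=R(x,y)$ and $D=D(x,y)$,
\[\Gamma(x,y)\le R+\K(R)+D+O(\log(D+2)).\]
In particular, \eqref{eq:point} holds.
\end{thr}

The proof selects classifiers from $\M$ and allows the selection to miss some labelings of each $x$. The missed labelings will be so few that each has a short description given $x$. A labeling therefore cannot be missed at the level of its own complexity.

\begin{proof}
Fix $d,s\in\N$ with $2^s\ge2(d+1)$. For each $r\in\N$ we describe a process that is computable from $r,d,s$. Its parameters are
\[
u=u(r),\quad T=2^{u+r+d+s+2},\quad\theta=2^{-u},\quad\beta=2^{-d-1},\quad
n_k=2^{u+r+s-k}\ \ (0\le k\le r).
\]
Thus $4n_k=T2^{-k-d}$ and $n_k\ge2^u$.

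\emph{Tokens and blocks.} Approximate $\M$ from below on $\BT^u$. For each $g\in\BT^u$ and each integer $i\ge1$, issue one token with value $g$ when $\M(g)>i/T$ is discovered. At most $T$ tokens are issued. A token \emph{fits} $(x,y)$ if its value $g$ has $g(x)=y$. For $\lambda(x)\le r$, the number of tokens that ever fit $(x,y)$ lies in
\begin{equation}\label{eq:count}
\big[\,T\M^r(x,y)-2^u,\ T\M^r(x,y)\,\big].
\end{equation}

A triple $(x,y,k)$, with $y$ a labeling of $x$ and $k\in\N$, has \emph{level} $\max\{k,\lambda(x)\}$. Process $r$ handles the finitely many triples of level $r$. Number the tokens that fit $(x,y)$ in order of issue. The \emph{block} of $(x,y,k)$ consists of those numbered $n_k+1,\dots,2n_k$. For a fixed $x$, the blocks are disjoint.

Each token is accepted or rejected as soon as it is issued. A triple is \emph{opened} if its block receives a token. It is \emph{missed} if its block receives all $n_k$ tokens and all of them are rejected.

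\emph{The selection rule.} Suppose that $t$ tokens have been handled and $A$ of them accepted. Define
\begin{align*}
Z_{x,y,k}&=1-\beta+\beta\prod_{\tau}\frac{[\tau\text{ was rejected}]}{1-\theta},\\
\Phi&=\sum_{x:\lambda(x)\le r}2^{-\|x\|}\prod_{y,k}Z_{x,y,k}\ +\ \frac{A+\theta(T-t)}{\theta T}.
\end{align*}
The first product is over the handled tokens in the block of $(x,y,k)$. The second is over the triples of level $r$ that begin with $x$. Initially $\Phi\le2$.

Suppose the next token were accepted with probability $\theta$. Each $Z_{x,y,k}$ would keep its expected value, and so would the last term of $\Phi$. For each $x$ at most one factor changes, because the blocks are disjoint. So $\Phi$ would keep its expected value, and one of the two decisions does not increase it. The process takes such a decision, which it can find because $\Phi$ is a finite rational expression.

All terms of $\Phi$ are nonnegative. Hence, after the last token,
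\begin{equation}\label{eq:pot}
A\le2\theta T=2^{r+d+s+3},\qquad \sum_{y,k}\log Z_{x,y,k}\le\|x\|+1\quad\text{whenever }\lambda(x)\le r.
\end{equation}

\emph{Few triples are missed.} An unopened triple has $Z_{x,y,k}=1$. An opened triple has $\log Z_{x,y,k}\ge\log(1-\beta)\ge-2^{-d}$. A missed triple has
\[
\log Z_{x,y,k}\ge\log\beta+\theta n_k=-(d+1)+2^{r+s-k}\ge2^{r+s-k-1}.
\]
Insert these bounds in \eqref{eq:pot}, divide by $2^r$, and use $k\le r$. For fixed $x$ and $r\ge\lambda(x)$, with sums over triples of level $r$, we obtain
\begin{equation}\label{eq:level}
\sum_{\text{missed}}2^{s-k-1}\le2^{-r}(\|x\|+1)+\sum_{\text{opened}}2^{-k-d}.
\end{equation}
Now sum \eqref{eq:level} over all $r\ge\lambda(x)$. Each pair $(y,k)$ occurs at exactly one level. The first terms on the right add up to at most $4$. By \eqref{eq:count}, an opened triple of level $r$ satisfies
\[2^{-k-d}<4\M^r(x,y)\le4\M^{\lambda(x)}(x,y).\]
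So the opened triples with a given $y$ contribute at most $8\M^{\lambda(x)}(x,y)$, and all of them contribute at most $8$. Therefore, for every $x$,
\[\sum_{(y,k):\ (x,y,k)\text{ is missed}}2^{s-k}\le24.\]

The missed triples can be enumerated from $d$ and $s$. By the coding theorem, each of them satisfies
\[
\K(y|x)\lea k-s+\K(d)+\K(s)\lea k-s/2+2\log(d+2),
\]
with constants that do not depend on $d$ or $s$. From now on let $s=4\lceil\log(d+2)\rceil+c_1$, where $c_1$ is a large constant. Then $2^s\ge2(d+1)$, and every missed triple has $\K(y|x)<k$.

\emph{The classifier.} For the given sample take $k=\K(y|x)$, $r=R$ and $d=D$. By \eqref{eq:count}, at least $4n_k-2^u\ge2n_k$ tokens fit $(x,y)$, so the block of $(x,y,k)$ is filled. This triple is not missed, so some accepted token fits $(x,y)$. Its value, extended by zeros, is a consistent classifier. By \eqref{eq:pot}, it is specified by $R$, $D$, and a serial number of exactly $R+D+s+3$ bits. This proves the first claim.

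For the second claim, $\M^R(x,y)\ge2^{-\KM(x,y)}$ and \eqref{eq:lower} give $D\lea\KM(x,y)-\K(y|x)$. Hence $R+D\lea\KM(x,y)+(\log\|x\|-\K(y|x))_+$, which gives \eqref{eq:point}.
\end{proof}

The proof relativizes to any string $z$, with constants independent of $z$. One conditions all complexities on $z$ and replaces $\M$ by $\sum_b2^{-\K(b|z)}\pi_b$.

Theorem~\ref{thr:coding} has no halting term, so it can be averaged over a distribution that is not computable. This gives the main result.

\begin{thr}\label{thr:main}
For all $\mu$ and $\pi$,
\[\sigma\lea\E[\Gamma]\lel\sigma+\delta.\]
If $\pi$ is computable, then for every $\mu$,
\[\E[\Gamma]\lea\varphi(H+\delta)+\K(\pi).\]
\end{thr}
\begin{proof}
By \eqref{eq:kraft},
\begin{equation}\label{eq:delta}
\E\big[(\log\|\X\|-\K(\Y|\X))_+\big]\le\delta+1.
\end{equation}
The first claim follows by taking expectations in \eqref{eq:point} and applying Jensen's inequality to the logarithmic error.

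For the second claim, let $z$ be an index of $\pi$ with $\K(z)=\K(\pi)$. Apply Theorem~\ref{thr:coding} relative to $z$, and let $R$ and $D$ be the relativized quantities at $(\X,\Y)$. The coding theorem gives $\K(\Y|\X,z)\lea L$. Hence $R\lea\max\{L,\log\|\X\|\}$ and $\E[R]\lea H+\delta$.

The relativized $\M$ is at least $2^{-O(1)}\pi$, so $D\lea(L-\K(\Y|\X,z))_+$. By \eqref{eq:kraft}, $\E[D]=O(1)$. Adding a description of $z$, we get
\[\Gamma\le\K(z)+R+\K(R)+O(D+1)\le\K(\pi)+\varphi(R)+O(D+1).\]
Take expectations and use the concavity of $\varphi$.
\end{proof}

The quantity $D$ measures how much cheaper the labels become when all the points are seen together. On average it is bounded by the information that $\mu$ has about $\pi$.

\begin{lmm}\label{lmm:info}
If $\mu$ and $\pi$ are computable, then $\E[D(\X,\Y)]\lel\I(\pi;\mu)$.
\end{lmm}
\begin{proof}
Fix $d\in\N$ and a triple $(x,y,k)$, and let $r=\max\{k,\lambda(x)\}$. As $b$ varies, the numbers $2^{d-\K(b)}\pi_b^r(x,y)$ are uniformly lower semicomputable and sum to $2^d\M^r(x,y)$. Approximate them from below by rational increments, and stop for good if an increment would take their sum above $2^{-k}$. Call the limits $w_d(b;x,y,k)$. They sum to at most $2^{-k}$, and they equal the original numbers if $\M^r(x,y)\le2^{-k-d}$.

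The function
\[Q(b|a,d)=\sum_x\mu_a(x)\sum_y\ \sum_{k\ge\K(y|x)}w_d(b;x,y,k)\]
is lower semicomputable, and $\sum_bQ(b|a,d)\le2$ by Kraft's inequality. The coding theorem gives $Q(b|a,d)=O\big((d+2)^22^{-\K(b|a)}\big)$.

Now let $a$ and $b$ be indices of $\mu$ and $\pi$ that attain $I=\I(\pi;\mu)$. Keep only the terms of $Q$ with $k=\K(y|x)$ and $D(x,y)>d$. These were never stopped, so $Q(b|a,d)\ge2^{d-\K(b)}\Pr[D>d]$. Therefore
\[\Pr[D>d]=O\big((d+2)^22^{I-d}\big).\]
The sum of these bounds over $d\ge I+2\log(I+2)$ is $O(1)$, and the lemma follows.
\end{proof}

\begin{thr}\label{thr:info}
If $\mu$ and $\pi$ are computable and $I=\I(\pi;\mu)$, then
\[\kappa\lea\E[\Gamma]\le\varphi(\kappa+\delta)+I+O(\log(I+2)).\]
\end{thr}
\begin{proof}
The lower bound follows from \eqref{eq:lower}. By \eqref{eq:delta}, $\E[R(\X,\Y)]\lea\kappa+\delta$. Average Theorem~\ref{thr:coding}, using $R+\K(R)\le\varphi(R)$, Lemma~\ref{lmm:info} and Jensen's inequality.
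\end{proof}

If we pay for a description of $\mu$, the length of the sample no longer matters. The next lemma builds lists of classifiers that serve all targets at once.

\begin{lmm}\label{lmm:greedy}
Let $\mu$ be computable and let $k(x,y)\in\N\cup\{\infty\}$ be upper semicomputable. For $j\in\N$ put $W_j=\sum_x\mu(x)\,|\{y:k(x,y)\le j\}|$, and let $\epsilon_j\ge2^{-j}W_j$ be a positive rational. From $j$, $\epsilon_j$ and programs for $\mu$ and $k$, one can enumerate a list $\mathcal L_j$ of at most $2^j$ classifiers so that the following holds.

Let $J(x,y)$ be the least $j\ge k(x,y)$ such that $\mathcal L_j$ has a member consistent with $(x,y)$. For every $\pi$ under which $k(\X,\Y)$ is almost surely finite,
\[\E[J(\X,\Y)-k(\X,\Y)]\le\sum_j\epsilon_j.\]
\end{lmm}
\begin{proof}
Start with an empty list. Search for a finite set $B$ of samples such that
\begin{enumerate}
\item[(i)] $k(x,y)\le j$ on $B$, and $\sum_{(x,y)\in B}\mu(x)>\epsilon_j$;
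\item[(ii)] some function is consistent with all members of $B$;
\item[(iii)] no classifier listed so far is consistent with any member of $B$.
\end{enumerate}
Condition (i) is semidecidable and the others are decidable. When such a set is found, list the classifier that agrees with $B$ and is zero elsewhere, and search again. The sets found are disjoint by (iii). By (i) there are at most $W_j/\epsilon_j\le2^j$ of them.

Fix any $f:\N\to\BT$. Consider the lists $x$ such that $k(x,f(x))\le j$ and no member of the final list $\mathcal L_j$ is consistent with $(x,f(x))$. Their total $\mu$-measure is at most $\epsilon_j$, since otherwise finitely many of them would form another set $B$. As $\F$ is independent of $\X$, it follows that $\Pr[k\le j<J]\le\epsilon_j$. Sum over $j$.
\end{proof}

\begin{thr}\label{thr:marginal}
If $\mu$ is computable, then for every $\pi$, $\ \kappa\lea\E[\Gamma]\lea\varphi(\kappa)+\K(\mu)$.
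\end{thr}
\begin{proof}
The lower bound follows from \eqref{eq:lower}. Apply Lemma~\ref{lmm:greedy} with $k(x,y)=\K(y|x)$. Kraft's inequality gives $W_j\le2^j$ and $\sum_j2^{-j}W_j\le2$. Let $\epsilon_j=2^{-t_j}$ be the least power of two that is at least $\max\{2^{-j}W_j,(j+1)^{-2}\}$. Then $0\le t_j\le2\log(j+1)$ and $\sum_j\epsilon_j\le8$. So $J=J(\X,\Y)$ has $\E[J]\le\kappa+8$.

The numbers $t_j$ need not be computable, so we include $t_J$ in the description. A consistent classifier is specified by an index of $\mu$, the numbers $J$ and $t_J$, and a $J$-bit position in $\mathcal L_J$. Thus
\[\Gamma\lea\K(\mu)+J+\K(J)+\K(t_J)\le\K(\mu)+\varphi(J).\]
Jensen's inequality completes the proof.
\end{proof}

When all of $p$ is given, the thresholds $\epsilon_j$ can be computed and the $\log\log$ term disappears.

\begin{thr}\label{thr:sharp}
If $p$ is computable, then
\[\E[\Gamma]\lea H+\Ent(\lfloor L\rfloor)+\K(p)\lea H+\log(H+1)+\K(p).\]
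\end{thr}
\begin{proof}
Let $z$ be an index of $p$ with $\K(z)=\K(p)$. It also computes $\mu$. Let $k(x,y)$ be the least $j$ with $p(x,y)>2^{-j}\mu(x)$, or $\infty$ if there is none. This is upper semicomputable from $z$, and $k=k(\X,\Y)=\lfloor L\rfloor+1$.

Put $v_j=\E[2^{-|L-j|}]$. This number is computable from $z$ and $j$, because the support of $p$ is enumerable and the term of each $(x,y)$ in the support is computable and at most $p(x,y)$. Moreover,
\[
\sum_jv_j\le4,\qquad 2^{-j}W_j=\E\big[2^{L-j}[L<j]\big]\le v_j,\qquad \Pr[k=j]\le2v_j.
\]
Compute rationals $\epsilon_j\in[v_j,v_j+2^{-j}]$ and apply Lemma~\ref{lmm:greedy}. It gives $\E[J-k]\le6$. The coding theorem gives $\K(j|z)\lea-\log v_j$, and so $\E[\K(k|z)]\lea\Ent(k)$.

A consistent classifier is specified by $z$, $k$, $J-k$ and a $J$-bit position in $\mathcal L_J$. Writing $J-k$ in unary, we get
\[\Gamma\lea\K(p)+\K(k|z)+k+2(J-k).\]
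Taking expectations proves the first inequality. The second holds because an $\N$-valued random variable with mean at most $H$ has entropy at most $\log(H+1)+\log e$.
\end{proof}

We turn to lower bounds. Both constructions have distinct points and independent labels, so they lie in the model of \cite{Eps22a}.

\begin{thr}\label{thr:tight}
For all integers $h\ge1$ and $c\ge\K(h)$, there is a model with
\begin{enumerate}
\item $H=h$ and $\kappa\eqa h$,
\item $\K(p)\eqa c$, $\ \K(\mu)\lea c$ and $\K(\pi)\lea c$,
\item $\E[\Gamma]\eqa h+\log h+c$.
\end{enumerate}
If $c\le2^{\sqrt h}$, then also $\delta=O(1)$.
\end{thr}
\begin{proof}
Take a string of length $c$ and complexity at least $c$. As $w$ runs through its prefixes, $\K(w,h)$ starts below $c+O(1)$, ends above $c-O(1)$, and changes by $O(1)$ at each step. So some prefix $w$ has $\K(w,h)\eqa c$. Let $v=\langle w\rangle\langle h\rangle$, with $h$ in binary, and let $m=\|v\|$. Let $V>m$ be the integer with binary expansion $1v$.

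The target $\F$ consists of $v$ followed by independent fair bits. With $N$ uniform on $\{1,\dots,2h-1\}$, let
\[\X=(V,V+1,\dots,V+N-1,\ 0,1,\dots,m-1).\]
Then $L=N$ and $H=h$. The list $\X$ determines $v$ and $N$, so $\K(\Y|\X)\lea N$. Since $\kappa\ge H$, we have $\kappa\eqa h$. The string $v$ determines $\mu$, $\pi$ and $p$, so their complexities are $\lea c$.

Strings of the form $\langle\cdot\rangle\langle\cdot\rangle$ make up a decidable prefix-free set. The coding theorem, applied to $\M$ on this set, gives $\M(v)=O(2^{-c})$. The mixture $\M$ contains the point mass at each computable $f$ with weight at least $2^{-\K(f)-O(1)}$. Hence
\[\sum_{f\text{ extends }v}2^{-\K(f)}=O(2^{-c}).\]
Only classifiers that extend $v$ can be consistent. Given $N=n$, each of them is consistent with probability $2^{-n}$. So for every integer $t$,
\[
\Pr[\Gamma-N\le t]\le\frac1{2h-1}\sum_{f\text{ extends }v}\ \sum_{n\ge\K(f)-t}2^{-n}=O\big(2^{t-c-\log h}\big).
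\]
Summing this tail gives $\E[\Gamma-N]\gea c+\log h$. Theorem~\ref{thr:sharp} gives the matching upper bound, and it also forces $\K(p)\gea c$.

Finally, $\log\|\X\|\le\lambda_0$ for some $\lambda_0=O(\log(h+c+1))$. Thus $\delta\le\lambda_0^2/(2h-1)$, which is bounded if $c\le2^{\sqrt h}$.
\end{proof}

So Theorem~\ref{thr:sharp} is optimal up to $O(1)$. The second bound of Theorem~\ref{thr:main} and the upper bound of Theorem~\ref{thr:marginal} are optimal up to their $\log\log$ terms. The last theorem shows that the full correction $\delta$ is needed, even for fair coin labels.

\begin{thr}\label{thr:delta}
Let $n\ge2$, $c\in\N$ and $\ell=n+c\le2^n$. Let $\pi$ be the uniform measure. There is a list $x$ of $n$ distinct points such that, when $\mu$ is the point mass at $x$,
\begin{enumerate}
\item $H=n$, $\ \sigma\eqa\kappa\eqa n$, and $\I(\pi;\mu)\le\K(\pi)=O(1)$,
\item $\delta\le c+O(\log\ell)$ and $\K(\mu)\le c+O(\log\ell)$,
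\item $\E[\Gamma]\ge n+c-3$.
\end{enumerate}
\end{thr}
\begin{proof}
The first claim holds for any $n$ distinct points, since $H\le\kappa\lea\sigma\le H+\K(\pi)$.

Let $u=n2^{2^\ell}$. Consider the partial computable binary functions that have a G\"odel number of complexity at most $\ell$ and are defined on all of $\{0,\dots,u-1\}$. Enumerate their tables on this set without repetition. There are at most $2^\ell$ tables. Put $B=\lceil2^n/\ell\rceil$, and write the number of tables as $qB+q'$ with $0\le q'<B$.

The first $qB$ tables divide the $u$ points into at most $2^{2^\ell}$ classes, according to their values. Some class has at least $n$ points. Let $x$ be the lexicographically first list of $n$ distinct points from one class. It is computable from $n$, $c$ and $q\le\ell2^c$, so $\K(\mu)\le c+O(\log\ell)$. Also $\|x\|=O(n2^\ell)$ and $L=n$, which gives the bound on $\delta$.

If $\Gamma(x,y)\le\ell$, then $y$ is constant or comes from one of the last $q'$ tables. There are at most $B+1\le3\cdot2^n/\ell$ such labelings. Hence $\E[\Gamma]\ge\ell(1-3/\ell)=\ell-3$.
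\end{proof}

\section{Discussion}
Epstein \cite{Eps22a} suggested that interesting families of models should have $\E[\Gamma]$ far below $\K(p)$. Theorems~\ref{thr:main} and~\ref{thr:marginal} each give such a family. In the first, the labeling rule is simple and the points, of bounded length, have an arbitrary distribution.

For the second, fix a computable distribution on $\N$ and a class of VC dimension $v\ge1$ whose realizable samples can be enumerated. Draw $n\ge v$ independent points. Sauer's lemma gives $\kappa\le v\log(en/v)+O(1)$, so Theorem~\ref{thr:marginal} gives
\[\E[\Gamma]\le v\log(en/v)+2\log n+O(1)\]
for every target in the class. Here the constant depends on the class and the distribution but not on the target, which need not be computable.

Some questions remain. When $\delta$ and $\K(\mu)$ are both large, Theorem~\ref{thr:delta} shows that $\E[\Gamma]$ can exceed $\sigma$ by far more than a logarithm. In that range our bounds are tight in the worst case but do not give the value for each model. Our classifiers come with no bound on their running time. We have also not treated classifiers that may make a few errors. There the blocks belonging to one list $x$ overlap, so the selection rule of Theorem~\ref{thr:coding} would have to change.

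\begin{thebibliography}{BMNSY18}

\bibitem[BI91]{BI91}
G.~Benedek and A.~Itai.
\newblock Learnability with respect to fixed distributions.
\newblock {\em Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem[BMNSY18]{BMNSY18}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff.
\newblock Learners that use little information.
\newblock In {\em Algorithmic Learning Theory}, 2018. arXiv:1710.05233.

\bibitem[EL11]{EL11}
S.~Epstein and L.~A. Levin.
\newblock Sets have simple members.
\newblock arXiv:1107.1458, 2011.

\bibitem[Eps19]{Eps19}
S.~Epstein.
\newblock The EL theorem.
\newblock arXiv:1907.04776, 2019.

\bibitem[Eps21]{Eps21}
S.~Epstein.
\newblock All sampling methods produce outliers.
\newblock {\em IEEE Transactions on Information Theory}, 67(11):7568--7578, 2021.

\bibitem[Eps22a]{Eps22a}
S.~Epstein.
\newblock On the Kolmogorov complexity of binary classifiers.
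\newblock arXiv:2201.12374, 2022.

\bibitem[Eps22b]{Eps22b}
S.~Epstein.
\newblock 22 examples of solution compression via derandomization.
\newblock arXiv:2208.11562, 2022.

\bibitem[Eps23]{Eps23}
S.~Epstein.
\newblock Regression and algorithmic information theory.
\newblock arXiv:2304.07825, 2023.

\bibitem[HLVW25]{HLVW25}
S.~Hermann, H.-P. Lehmann, G.~Vinciguerra, and S.~Walzer.
\newblock Learned static function data structures.
\newblock arXiv:2510.27588, 2025.

\bibitem[JS10]{JS10}
D.~Janzing and B.~Sch\"olkopf.
\newblock Causal inference using the algorithmic Markov condition.
\newblock {\em IEEE Transactions on Information Theory}, 56(10):5168--5194, 2010.

\bibitem[KS73]{KS73}
D.~Kleitman and J.~Spencer.
\newblock Families of $k$-independent sets.
\newblock {\em Discrete Mathematics}, 6:255--262, 1973.

\bibitem[LE18]{LE18}
C.~T. Li and A.~El~Gamal.
\newblock Strong functional representation lemma and applications to coding theorems.
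\newblock {\em IEEE Transactions on Information Theory}, 64(11):6967--6978, 2018.

\bibitem[Lev16]{Lev16}
L.~A. Levin.
\newblock Occam bound on lowest complexity of elements.
\newblock {\em Annals of Pure and Applied Logic}, 167(10):897--900, 2016. arXiv:1403.4539.

\bibitem[Li26]{Li26}
C.~T. Li.
\newblock The optimal constant for one-shot channel simulation and strong functional representation lemma.
\newblock arXiv:2611.13397, 2026.

\bibitem[LV08]{LV08}
M.~Li and P.~Vit\'anyi.
\newblock {\em An Introduction to Kolmogorov Complexity and Its Applications}.
\newblock Springer, third edition, 2008.

\bibitem[New91]{New91}
I.~Newman.
\newblock Private vs.\ common random bits in communication complexity.
\newblock {\em Information Processing Letters}, 39(2):67--71, 1991.

\bibitem[PR71]{PR71}
E.~C. Posner and E.~R. Rodemich.
\newblock Epsilon entropy and data compression.
\newblock {\em Annals of Mathematical Statistics}, 42:2079--2125, 1971.

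\bibitem[RT00]{RT00}
J.~Radhakrishnan and A.~Ta-Shma.
\newblock Bounds for dispersers, extractors, and depth-two superconcentrators.
\newblock {\em SIAM Journal on Discrete Mathematics}, 13(1):2--24, 2000.

\bibitem[VS17]{VS17}
N.~Vereshchagin and A.~Shen.
\newblock Algorithmic statistics: forty years later.
\newblock In {\em Computability and Complexity}, pages 669--737, 2017.

\bibitem[VV10]{VV10}
N.~Vereshchagin and P.~Vit\'anyi.
\newblock Rate distortion and denoising of individual data using Kolmogorov complexity.
\newblock {\em IEEE Transactions on Information Theory}, 56(7):3438--3454, 2010.

\end{thebibliography}
\end{document}
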